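\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,parskip,enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\B}{\mathbb B}
\newcommand{\Hb}{\mathbb H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\clf}{\mathcal F}
\newcommand{\cle}{\mathcal E}
\newcommand{\nrm}[1]{\Vert #1\Vert}

\begin{document}
\centerline{\bf\Large Stochastic approximation in $L^p$ for $p<1$:}
\centerline{\bf\Large two critical exponents}
\vskip 10mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Karandikar and Rao proved that Stochastic Approximation (SA) finds the fixed point of a contraction of $L^p$, $1\le p\le 2$, under a three series condition on the noise. We determine how far below $1$ the exponent can be taken.

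There are two critical values. Suppose that the contraction constant is below an explicit number $\gamma_0(p)>0$. For Robbins-Monro step sizes and $L^2$ valued martingale difference noise of bounded conditional variance, SA converges almost surely if $p>1/2$. Under the three series condition, with the noise measured as in the case of $L^1$, it converges if $p>2/3$. At and below the respective exponents it can diverge, however small the contraction constant is. For $p\le 1/2$ this happens even without noise, and for every $p<1$ some restriction on the constant is necessary. For $p>1/2$, constants below $\gamma_0(p)$, additive noise of bounded variance and step sizes of order $n^{-\beta}$, $0<\beta<1$, we also find the worst case rate. It is the usual square root of the step size precisely when $p>2/3$.
\end{abstract}

\section{Introduction}

Let $F$ be a contraction with fixed point $x^*$, and suppose that $G(x)=x-F(x)$ can be observed only with an error. The method of Robbins and Monro \cite{RM} estimates $x^*$ by
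\[X_{n+1}=X_n-\alpha_n\bigl(G(X_n)+Z_{n+1}\bigr),\quad n\ge0,\]
where $Z_{n+1}$ is the error and the step sizes usually satisfy
\begin{equation}\label{RM}
\textstyle\sum_n\alpha_n=\infty,\qquad \sum_n\alpha_n^2<\infty .
\end{equation}

Karandikar and Rao \cite{KR} showed that in any Banach space, convergence of the series $\sum_n\alpha_nZ_{n+1}$ forces $X_n\to x^*$. They deduced almost sure convergence for i.i.d.\ centred Gaussian noise in every separable Banach space. They also deduced it in $L^p$, $1\le p\le2$, for noise that satisfies a three series condition and whose variance may grow. The conditions on the noise have since been relaxed in finite dimensions \cite{KRV,Ng}. For necessary and sufficient conditions in Hilbert space see \cite{WCK}, and for non-asymptotic bounds in Banach spaces see \cite{Mou}.

The noise series in the $L^p$ theorem of \cite{KR} converges in $L^1$, and hence in $L^p$ for every $p<1$. The contraction principle also holds for every $p>0$. So it is natural to ask whether the restriction $p\ge1$ is needed. The earlier result on averaged iterations in such spaces that is closest to this question appears to be Berinde's \cite{Be}. There the step size is constant, there is no noise, and the averaged map is itself a contraction. We know of no result for vanishing step sizes.

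In this paper we answer the question. If the contraction constant is allowed to be as small as we please, the exact ranges of $p\in(0,1)$ are as follows.
\begin{center}
\begin{tabular}{l|l|l}
Assumption on the noise & SA must converge for & Theorem\\ \hline
none present, or bounded variance and \eqref{RM} & $p>1/2$ & \ref{T1}, \ref{T4}\\
three series condition & $p>2/3$ & \ref{T2}\\
only convergence of the noise series & no $p<1$ & \ref{T5}
\end{tabular}
\end{center}
The admissible contraction constants approach $1$ as $p\to1$. Yet for each $p<1$ there is a contraction for which the noiseless iteration tends to infinity, for every vanishing non-summable choice of step sizes. The exponent $2/3$ also governs the rate of convergence for i.i.d.\ Gaussian noise (Theorem \ref{T3}).

The difficulty is that, for $p<1$, an average of vectors can be much larger than each of them. Continuous curves need not be Riemann integrable \cite{MO}, and Lipschitz curves can behave badly too \cite{AAW}. It is an old idea that enough regularity restores integration \cite{TW}. In the form we need, a path that makes about $\epsilon^{-q}$ moves of size $\epsilon$ can be averaged if $q(1-p)<p$. The drift contributes $q=1$ and a martingale contributes $q=2$, which explains the two exponents.

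Several of our tools are borrowed. Lemma \ref{L1} is a chaining argument as in \cite{Du}, and a dyadic computation of the same kind gives the critical exponent of branched transport \cite{Xia}. The martingale jump estimate belongs to the theory of L\'epingle's inequality \cite{Le,PX}. The measures on intervals and balls in our examples are Takenaka's \cite{Ta}. The separation of the deterministic and probabilistic parts, and the treatment of the multiplier $\lambda_n$ below, follow \cite{KR}.

\section{Notations and Main Results}

Throughout, $0<p<1$ and $\B$ is a separable real $p$-Banach space. Thus $\nrm{\cdot}$ has the properties of a complete norm, except that the triangle inequality is replaced by
\[\nrm{x+y}^p\le\nrm{x}^p+\nrm{y}^p .\]
The main example is $L^p([0,1],\R^d)$, and we write $L^p$ when $d=1$. A map $F:\B\to\B$ is a $\gamma$-contraction, $0<\gamma<1$, if $\nrm{F(x)-F(y)}\le\gamma\nrm{x-y}$ for all $x,y$. Its fixed point is $x^*$, and $G(x)=x-F(x)$. The letters $c,C$ denote positive constants that may change from line to line.

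A \emph{step size sequence} is a sequence of constants $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Put
\[\textstyle t_n=\sum_{k<n}\alpha_k,\qquad \pi_{m,n}=\prod_{k=m}^{n-1}(1-\alpha_k).\]
Then $\pi_{m,n}\le e^{-(t_n-t_m)}$, and $\pi_{m,n}\ge e^{-2(t_n-t_m)}$ if the steps involved are at most $1/2$. If $u_{k+1}=(1-\alpha_k)u_k+\alpha_ky_k$, then
\begin{equation}\label{var}
u_n=\pi_{m,n}u_m+\sum_{k=m}^{n-1}\alpha_k\pi_{k+1,n}\,y_k,\qquad
\sum_{k=m}^{n-1}\alpha_k\pi_{k+1,n}=1-\pi_{m,n}\le t_n-t_m .
\end{equation}
Two examples, both for the noiseless iteration $x_{n+1}=x_n-\alpha_nG(x_n)$, show why nonlinear contractions are the class to study.

\noindent{\bf Examples:}
\begin{enumerate}[a)]
\item Let $F$ be a linear contraction. Then $x_n=\sum_k\P(U_n=k)F^kx_0$, where $U_n$ is a sum of independent Bernoulli variables with means $\alpha_0,\dots,\alpha_{n-1}$. Hence $\nrm{x_n}^p\le\nrm{x_0}^p\sum_k\P(U_n=k)^p\gamma^{kp}\to0$, for all $p$ and $\gamma$.
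\item In \cite{KR} it is enough that $\nrm{F(x)-x^*}\le\gamma\nrm{x-x^*}$. This is not enough for any $p<1$ or any $\gamma$. Take unit vectors $f_0,f_1,\dots$ of $L^p$ with disjoint supports. Let $F(x)=\gamma\nrm{x}f_{j+1}$ if $x=\sum_{i\le j}a_if_i$ with $a_j\neq0$, and let $F(x)=0$ at all other points. For $x_0=f_0$ we get $\nrm{x_{n+1}}^p=((1-\alpha_n)^p+\gamma^p\alpha_n^p)\nrm{x_n}^p$. The factor eventually exceeds $1+\alpha_n$, so $\nrm{x_n}\to\infty$.
\end{enumerate}

From now on $F$ is a $\gamma$-contraction. We consider $X_0=x_0\in\B$ and
\begin{equation}\label{SA}
X_{n+1}=X_n-\alpha_n\bigl(G(X_n)+\lambda_n(X_0,\dots,X_n)Z_{n+1}\bigr),\quad n\ge0,
\end{equation}
where the real Borel functions $\lambda_n$ satisfy $|\lambda_n(u_0,\dots,u_n)|\le C(1+\max_{k\le n}\nrm{u_k})$. The noise is adapted to a filtration $(\clf_n)$. It is called \emph{additive} if $\lambda_n\equiv1$.

Since there is no Bochner integral in $\B$, conditions on the noise are stated in subspaces. We let $\B_1\subseteq\B$ be a separable Banach space and $\Hb\subseteq\B$ a separable Hilbert space, whose norms $\nrm{\cdot}_1$ and $\nrm{\cdot}_H$ dominate $\nrm{\cdot}$. For $\B=L^p$ one can take $L^1$ and $L^2$.

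The results involve two thresholds for the contraction constant:
\begin{align}
\gamma_0(p)^p&=\frac{1-e^{-ph}}{h^p\bigl(1+32h^p/(2p-1)\bigr)}\quad\text{with }h=1-p, &&\tfrac12<p<1,\label{g0}\\
\gamma_1(p)^p&=\min\Bigl\{\frac{256\max(2p-1,0)}{p(1-p)},\ 1-10^{-8}(1-p)^2\Bigr\},&&0<p<1.\label{g1}
\end{align}
Note that $\gamma_1(p)<1$ always, and that $\gamma_1(p)=0$ for $p\le1/2$.

We begin with noise of bounded variance.

\begin{theorem}\label{T1}
{\rm(i)} Let $p>1/2$ and $\gamma<\gamma_0(p)$. Suppose that \eqref{RM} holds and that $\{Z_n\}$ is an $\Hb$ valued martingale difference sequence with $\E[\nrm{Z_{n+1}}_H^2\mid\clf_n]\le\sigma^2$ for a constant $\sigma$. Then $X_n\to x^*$ almost surely.

{\rm(ii)} Let $0<p<1$ and $\gamma_1(p)<\gamma<1$. There are a $\gamma$-contraction of $L^p$ and a bounded function $f$ such that, for $x_0=f$ and additive noise, the following hold. If $Z_n=0$, then $\nrm{X_n}\to\infty$ for every step size sequence. If $Z_n=g_nf$ with $g_n$ i.i.d.\ standard normal, then $\nrm{X_n}\to\infty$ almost surely for every step size sequence satisfying \eqref{RM}.
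\end{theorem}

\begin{remark}
Part (i) covers i.i.d.\ copies of any centred, jointly measurable Gaussian process $Z$ on $[0,1]$ with $\E\int|Z|^p<\infty$. If $\sigma(s)$ is the standard deviation of $Z(s)$, then $\int\sigma^p<\infty$. By H\"older's inequality we can take for $\nrm{x}_H^2$ a multiple of $\int x^2\sigma^{p-2}$, on functions that vanish where $\sigma$ does.
\end{remark}

When the variance is allowed to grow, the critical exponent moves.

\begin{theorem}\label{T2}
{\rm(i)} Let $p>2/3$ and $\gamma<\gamma_0(p)$. Suppose that $Z_n=Z_n'+Z_n''$, where $Z_n'$ is $\B_1$ valued, $\{Z_n''\}$ is an $\Hb$ valued martingale difference sequence, and
\begin{equation}\label{three}
\textstyle\sum_n\alpha_n\nrm{Z'_{n+1}}_1<\infty\ \text{ a.s.},\qquad\sum_n\alpha_n^2\,\E\nrm{Z''_{n+1}}_H^2<\infty .
\end{equation}
Then $X_n\to x^*$ almost surely.

{\rm(ii)} Let $p\le2/3$ and $0<\gamma<1$. There are a $\gamma$-contraction of $L^p$ and i.i.d.\ centred Gaussian vectors $g_n$, in a three dimensional space of bounded functions, with the following property. For $x_0=0$, additive noise, and
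\[\alpha_n=\frac1{(n+3)\log(n+3)},\qquad Z_{n+1}=\sqrt{n+3}\;g_{n+1},\]
we have $\nrm{X_n}\to\infty$ almost surely, although \eqref{three} holds with $Z_n'=0$ and $\Hb=L^2$.
\end{theorem}

\begin{remark}
Noise that satisfies the hypotheses of \cite[Theorem 4]{KR} satisfies \eqref{three} with $\B_1=L^1$ and $\Hb=L^2$. Indeed, take for $Z_n''$ the truncated and centred noise of that theorem. The step sizes and variances in (ii) are, up to constants and a shift of the index, those offered as an example in \cite[Remark 2]{KR}. This noise satisfies the hypotheses of \cite[Theorem 4]{KR} for $L^1$, because it is symmetric and $|z|\Ind_{\{\alpha|z|\ge1\}}\le\alpha z^2$.
\end{remark}

For $1/2<p\le2/3$, noise of bounded variance does not prevent convergence, but it can slow it down. Define
\[\rho_p(\alpha)=\begin{cases}\alpha^{1/2},&2/3<p<1,\\ \alpha^{1/2}\log^{3/2}(1/\alpha),&p=2/3,\\ \alpha^{2-1/p},&1/2<p<2/3.\end{cases}\]

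\begin{theorem}\label{T3}
Let $1/2<p<1$, let $\alpha_n=(n+2)^{-\beta}$ with $0<\beta<1$, and let the noise be additive.

{\rm(i)} If $\gamma<\gamma_0(p)$ and $\{Z_n\}$ is an $\Hb$ valued martingale difference sequence with $\sup_n\E\nrm{Z_n}_H^2<\infty$, then $(\E\nrm{X_n-x^*}^p)^{1/p}=O(\rho_p(\alpha_n))$.

{\rm(ii)} For every $0<\gamma<1$ there are a $\gamma$-contraction of $L^p$ and i.i.d.\ centred Gaussian noise, in a three dimensional space of bounded functions, such that for $x_0=x^*$ and all large $n$ we have $(\E\nrm{X_n-x^*}^p)^{1/p}\ge c\,\rho_p(\alpha_n)$.
\end{theorem}

\begin{remark}
For $1/2<p<1$, consider the supremum of those $\gamma$ for which Theorem \ref{T1}(i) is true in $L^p$. It lies in $[\gamma_0(p),\gamma_1(p)]$, and so strictly between $0$ and $1$. By \eqref{g0} and \eqref{g1}, it tends to $1$ as $p\uparrow1$ and has exact order $(2p-1)^2$ as $p\downarrow1/2$. We do not determine its exact value.
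\end{remark}

\section{The Deterministic case}

For a sequence $y=(y_k)$ in $\B$ and $q\ge1$, let
\[V_q(y;m,n)=\sup\Bigl\{\Bigl(\sum_l\nrm{y_{k_l}-y_{k_{l-1}}}^q\Bigr)^{1/q}: m\le k_0<k_1<\dots\le n\Bigr\}.\]
The quantity $V_q^q$ is superadditive over adjacent intervals. The following condition replaces convergence of the noise series, whose partial sums we denote by $S_n$:
\begin{equation}\label{V}
\lim_{m\to\infty}\ \sup\{V_q(S;m,n): n\ge m,\ t_n-t_m\le1\}=0 .
\end{equation}

\begin{theorem}\label{T4}
Let $p>1/2$ and $\gamma<\gamma_0(p)$, and suppose that \eqref{V} holds for some $q$ with $1\le q<p/(1-p)$. Let
\begin{equation}\label{det}
x_{n+1}=x_n-\alpha_nG(x_n)+\psi_n(S_{n+1}-S_n),\quad n\ge0,
\end{equation}
where $\psi_n$ is nondecreasing and $0<\psi_n\le C(1+\max_{k\le n}\nrm{x_k})$. Then $x_n\to x^*$.
\end{theorem}

The conditions on $p$ and $q$ are sharp, and a condition on $\gamma$ is needed.

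\begin{theorem}\label{T5}
Consider \eqref{det} in $L^p$ with $\psi_n\equiv1$.

{\rm(i)} Let $0<p<1$ and $\gamma_1(p)<\gamma<1$. There are a $\gamma$-contraction and a bounded function $f$ such that, for $x_0=f$, every step size sequence and every convergent sequence $S_n$ of multiples of $f$, we have $\nrm{x_n}\to\infty$.

{\rm(ii)} Let $1/2<p<1$, $q=p/(1-p)$, $0<\gamma<1$ and $\alpha_n=1/(n+2)$. There are a $\gamma$-contraction, a point $x_0$ and a convergent sequence $S_n$ in a finite dimensional subspace, such that \eqref{V} holds and $\nrm{x_n}\to\infty$.
\end{theorem}

In (ii), the series $\sum_n(S_{n+1}-S_n)/(1+\max_{k\le n}\nrm{x_k})$ also converges, by Abel's test. Together with (i), this shows that the statement of \cite[Theorem 5]{KR} fails in $L^p$ for every $p<1$ and every contraction constant.

The proof of Theorem \ref{T4} needs two lemmas. For $y=(y_m,\dots,y_n)$, let $N_\epsilon(y)$ be the largest $N$ for which there are indices $i_1<j_1\le i_2<j_2\le\dots<j_N$ with $\nrm{y_{j_l}-y_{i_l}}>\epsilon$ for all $l$. Put
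\[J(y)=J(y;m,n)=\int_0^\infty N_\epsilon(y)^{1-p}\,d(\epsilon^p).\]

\begin{lemma}\label{L1}
We have $\nrm{y_j-y_i}^p\le J(y)$ for all $i,j$, and $\nrm{z-y_m}^p\le8J(y)$ for every $z$ in the convex hull of $y_m,\dots,y_n$. If $1\le q<p/(1-p)$, then
\begin{equation}\label{JV}
J(y)\le\frac p{p-q(1-p)}\,V_q(y;m,n)^p .
\end{equation}
\end{lemma}

{\bf Proof:} The first claim holds since $N_\epsilon\ge1$ for $\epsilon<\nrm{y_j-y_i}$. For \eqref{JV}, use $N_\epsilon\le(V_q/\epsilon)^q\Ind_{\{\epsilon<V_q\}}$ and integrate.

For the remaining claim we may assume that $R=\max_k\nrm{y_k-y_m}>0$. Let $\epsilon_l^p=2^{-l}R^p$. Form a set $T_l$ by selecting $y_m$ and then, repeatedly, the next term at distance more than $\epsilon_l$ from the one last selected. Every $y_k$ is within $\epsilon_l$ of $T_l$. Also $T_0=\{y_m\}$, the set $T_l$ contains all the $y_k$ for large $l$, and $|T_l|\le1+N_{\epsilon_l}\le2N_{\epsilon_l}$ for $l\ge1$.

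In a convex combination of $T_l$ with weights $a_i$, replace each point by a nearest point of $T_{l-1}$. The change has $\nrm{\cdot}^p$ at most $\epsilon_{l-1}^p\sum a_i^p\le\epsilon_{l-1}^p|T_l|^{1-p}$. Since $\epsilon_{l-1}^p=4(\epsilon_l^p-\epsilon_{l+1}^p)$ and $N_\epsilon$ is nonincreasing,
\[\nrm{z-y_m}^p\le8\sum_{l\ge1}(\epsilon_l^p-\epsilon_{l+1}^p)N_{\epsilon_l}^{1-p}\le8J(y).\]
This proves the lemma.\qed

The next lemma says that a block of small steps behaves almost like a single step.

\begin{lemma}\label{L2}
Let $p>1/2$, $F(0)=0$ and $x_{k+1}=x_k-\alpha_kG(x_k)+w_{k+1}-w_k$ for $m\le k<n$. Suppose that $h=t_n-t_m\le1$ and $b=32\gamma^ph^p/(2p-1)\le1$. Then for $m\le k\le n$,
\[\nrm{x_k}^p\le\bigl(\pi_{m,k}^p+h^p(\gamma^p+b)\bigr)\nrm{x_m}^p+CJ(w;m,n),\]
where $C$ depends only on $p$ and $\gamma$.
\end{lemma}

{\bf Proof:} We may take $w_m=0$. Put $u_k=x_k-w_k$ and $y_k=F(x_k)-w_k$, so that $u_{k+1}=(1-\alpha_k)u_k+\alpha_ky_k$. Let $D<\infty$ be the supremum of $\nrm{z-y_m}$ over the convex hull of $y_m,\dots,y_n$, and let $V=V_1(u;m,n)$. We bound each of $V$ and $D$ in terms of the other.

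By \eqref{var}, for $i\le j$ we have $u_j=\pi_{i,j}u_i+(1-\pi_{i,j})z_{i,j}$ with $z_{i,j}$ in this convex hull. Hence
\[u_j-u_i=(1-\pi_{i,j})\bigl[(z_{i,j}-y_m)-(1-\pi_{m,i})(z_{m,i}-y_m)+\pi_{m,i}(y_m-x_m)\bigr].\]
As $y_m=F(x_m)$ and $1-\pi_{i,j}\le t_j-t_i$, this gives
\begin{equation}\label{VD}
V^p\le2h^p\bigl(D^p+\nrm{x_m}^p\bigr).
\end{equation}

Next write $y_k=F(u_k)+r_k$, where $r_k=F(u_k+w_k)-F(u_k)-w_k$. Let $W=\max_k\nrm{w_k}$, so that $W^p\le J(w)$. We have
\[\nrm{r_j-r_i}^p\le\min\bigl\{4W^p,\ 2\nrm{u_j-u_i}^p+2\nrm{w_j-w_i}^p\bigr\}.\]
Therefore $N_{4^{1/p}\epsilon}(r)\le(V/\epsilon+N_\epsilon(w))\Ind_{\{\epsilon<W\}}$, and
\[J(r)\le\frac{4p}{2p-1}V^{1-p}W^{2p-1}+4J(w).\]
Apply Lemma \ref{L1} to $(F(u_k))$, with $q=1$, and to $(r_k)$. We obtain
\[D^p\le\frac{8p\gamma^p}{2p-1}V^p+CV^{1-p}W^{2p-1}+32J(w)\le\frac{8\gamma^p}{2p-1}V^p+CJ(w).\]
The last step uses $p<1$ and Young's inequality $V^{1-p}W^{2p-1}\le\delta V^p+C_\delta W^p$, with $\delta$ small. By \eqref{VD}, $D^p\le\frac b2(D^p+\nrm{x_m}^p)+CJ(w)$. Since $b\le1$, it follows that $D^p\le b\nrm{x_m}^p+CJ(w)$. To finish, use
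\[x_k=\pi_{m,k}x_m+(1-\pi_{m,k})\bigl(F(x_m)+(z_{m,k}-y_m)\bigr)+w_k\]
and $1-\pi_{m,k}\le h$.\qed

{\em Proof of Theorem \ref{T4}}:\\
After a translation, $x^*=0$. Let $w_n=\sum_{k<n}\psi_k(S_{k+1}-S_k)$. Let $n_0=0$ and let $n_{i+1}$ be the first $n$ with $t_n-t_{n_i}\ge1-p$. The lengths $t_{n_{i+1}}-t_{n_i}$ tend to $1-p$.

For $h=1-p$, the inequality $\gamma<\gamma_0(p)$ says that $e^{-ph}+h^p(\gamma^p+b)<1$. It implies $b<1$, since $1-e^{-ph}\le h^p$. Put $a_i=\nrm{x_{n_i}}^p$ and $J_i=J(w;n_i,n_{i+1})$. By Lemma \ref{L2} there are $\vartheta<1$ and $i_0$, depending only on $p$, $\gamma$ and the step sizes, such that
\begin{equation}\label{block}
a_{i+1}\le\vartheta a_i+CJ_i,\qquad\max_{n_i\le k\le n_{i+1}}\nrm{x_k}^p\le3a_i+CJ_i,\qquad i\ge i_0 .
\end{equation}

Since $\psi_k$ is nondecreasing, summation by parts gives $w_j-w_i=\psi_{j-1}(S_j-z)$ for $i<j$, with $z$ in the convex hull of $S_i,\dots,S_{j-1}$. By Lemma \ref{L1}, $\nrm{w_j-w_i}\le C\psi_jV_q(S;i,j)$. Superadditivity and \eqref{JV} now give $J(w;m,n)\le C\psi_n^pV_q(S;m,n)^p$. So, with $M_i=1+\max_{k\le n_i}\nrm{x_k}^p$, the term $CJ_i$ in \eqref{block} is at most $\delta_iM_{i+1}$, where $\delta_i\to0$ by \eqref{V}.

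Increase $i_0$ so that $\delta_i\le(1-\vartheta)/8$ for $i\ge i_0$. For $i_0\le i<I$, the first inequality in \eqref{block} gives $a_i\le a_{i_0}+M_I/8$. The second then gives $M_I\le M_{i_0}+3a_{i_0}+M_I/2$. Thus $M_I$ is bounded and $J_i\to0$. Now \eqref{block} shows that $a_i\to0$ and then that $x_n\to0$.\qed

We build the examples in spaces $L^p(\Gamma)$, where $\Gamma$ is a standard Borel space with a nonzero, non-atomic, $\sigma$-finite measure. By a change of density and a measure isomorphism, such a space is linearly isometric to $L^p$. Doing this piece by piece, we can arrange that the indicators of finitely many disjoint copies of $[0,1]$ in $\Gamma$ become bounded functions.

{\em Proof of Theorem \ref{T5}(i)}:\\
Let $\kappa=\gamma^p$. We shall choose a $\sigma$-finite measure space $(\Theta,\mu)$ and a jointly measurable family of sets $A(u)\subseteq\Theta$, $u\in\R$, such that
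\begin{equation}\label{A}
A(0)=\emptyset,\qquad\mu(A(u))>0\ \text{ for }u>0,\qquad\mu(A(u)\triangle A(v))\le\kappa|u-v|^p .
\end{equation}
Let $\Gamma$ be the disjoint union of the spaces $\Gamma_j=[0,1]\times\Theta^j$, $j\ge0$, with their product measures. We call $(s,\theta)\in\Gamma_{j+1}$ a \emph{child} of $s\in\Gamma_j$. Define
\[F(x)=0\ \text{ on }\Gamma_0,\qquad F(x)(s,\theta)=\Ind_{A(x(s))}(\theta).\]
By \eqref{A} and Fubini's theorem, $F$ is a $\gamma$-contraction of $L^p(\Gamma)$ with fixed point $0$. Let $f=\Ind_{\Gamma_0}$.

On $\Gamma_0$ the function $x_n$ is a constant $\xi_n$, with $\xi_0=1$, and $\xi_n\to0$ by Kronecker's lemma. Off $\Gamma_0$ we have $x_0=0$ and
\begin{equation}\label{child}
x_{n+1}(s,\theta)=(1-\alpha_n)x_n(s,\theta)+\alpha_n\Ind_{A(x_n(s))}(\theta).
\end{equation}
We call the indicator in \eqref{child} the \emph{input} of $(s,\theta)$ at time $n$. By induction, $0\le x_n\le1$ off $\Gamma_0$, $x_n=0$ on $\Gamma_j$ for $j>n$, and $x_n>0$ on a subset of $\Gamma_n$ of positive measure.

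Let $m^+$ be the first $n$ with $\pi_{m,n}\le1/2$. It is nondecreasing in $m$. If $\alpha_k\le1/4$ for all $k\ge m$, then $\pi_{m,m^+}\ge1/4$ and $1/2\le t_{m^+}-t_m\le1$. There are two cases, according to which term in \eqref{g1} is exceeded by $\kappa$.

\medskip
{\bf Case 1:} $\kappa>256\max(2p-1,0)/(p(1-p))$. Take
\[\Theta=\{(a,b):0<a<b\},\qquad d\mu=\tfrac12\kappa p(1-p)(b-a)^{p-2}\,da\,db,\]
and $A(u)=\{(a,b)\in\Theta:a<u<b\}$. Then \eqref{A} holds, because
\[\mu(A(u)\triangle A(v))\le\kappa p(1-p)\int_0^\infty\min(\ell,|u-v|)\,\ell^{p-2}\,d\ell=\kappa|u-v|^p .\]
The integral $\int_0^{1/4}\ell^{2p-2}d\ell$ is infinite for $p\le1/2$, and is at least $1/(4(2p-1))$ otherwise. So we can fix $\epsilon\in(0,1/8)$ with
\[\Lambda=\frac{\kappa p(1-p)}{64}\int_{2\epsilon}^{1/4}\ell^{2p-2}\,d\ell>1 .\]
Consider only $m$ so large that $\alpha_k\le\epsilon$ for all $k\ge m$. Call $s\notin\Gamma_0$ \emph{free at $m$} if its input is zero at all times $k\ge m$. Let $\Sigma(m)$ be the integral of $x_m^p$ over the points that are free at $m$. We claim that
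\begin{equation}\label{grow}
\Sigma(m^+)\ge\Lambda\,\Sigma(m).
\end{equation}

Let $s$ be free at $m$ with $v=x_m(s)>0$. Then $x_k(s)=\pi_{m,k}v$ for $k\ge m$. Consider its child with $\theta=(va,vb)$, where $1/2\le a<b\le1$ and $\ell=b-a\in[2\epsilon,1/4]$. For $k\ge m$, this child has input $1$ exactly when $a<\pi_{m,k}<b$. All these times precede $m^+$, so the child is free at $m^+$.

Since $\pi_{m,k}-\pi_{m,k+1}\le\alpha_k\le\epsilon$, the sum of $\alpha_k$ over these times is at least $\ell-\epsilon\ge\ell/2$. By \eqref{var}, the value of $x_{m^+}$ at the child is at least $\ell/8$. For each $\ell$, the number $a$ ranges over an interval of length at least $1/4$. Dilation by $v$ multiplies $\mu$ by $v^p$. Hence the integral of $x_{m^+}^p$ over these children is at least $\Lambda v^p$, and integrating over $s$ proves \eqref{grow}.

At the points of $\Gamma_1$ with $1/2<a<1<b$ we have $x_n>0$ for all $n\ge1$. As $\xi_n\to0$, these points are free at all large $m$, so $\Sigma(m)>0$ for such $m$. Finally, $\nrm{x_n}^p\ge\Sigma(m)/2$ for $m\le n<m^+$. Iterating \eqref{grow} gives $\nrm{x_n}\to\infty$.

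\medskip
{\bf Case 2:} $\kappa>1-10^{-8}(1-p)^2$. Put $\eta=2^{1-p}-1$, $L=\lceil512/\eta\rceil$ and $K=17L^2$. Since $(1-p)\log2\le\eta\le1$, we have $512\le L\le740/(1-p)$. Hence $\kappa\ge1-1/(2K)$ and $\kappa^K\ge1/2$.

Let $\Theta$ consist of two copies of $(0,1)$, called types 1 and 2. Let $\mu$ be $\kappa$ times Lebesgue measure on the first copy and $\kappa\eta$ times Lebesgue measure on the second. For $0\le u\le1$, let $A(u)$ consist of $(0,u)$ in the first copy and $(0,\min(u,1-u))$ in the second. Put $A(u)=A(0)$ for $u<0$ and $A(u)=A(1)$ for $u>1$. For $u,v\in[0,1]$ and $\delta=|u-v|$,
\[\mu(A(u)\triangle A(v))\le\kappa\bigl(\delta+\eta\min(\delta,1-\delta)\bigr)\le\kappa\delta^p .\]
The last inequality holds because $\delta^p-\delta$ is concave and takes the values $0,\eta/2,0$ at $0,1/2,1$. Thus \eqref{A} holds. The idea is that children of type 1 carry mass forward almost without loss, while children of type 2 create new mass.

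Fix $m_0\ge1$ with $\alpha_k\le1/4$ for all $k\ge m_0$. Call $s\notin\Gamma_0$ \emph{lit by $m$} if $x_k(s)\ge1/2$ for some $k\le m$. For $s\notin\Gamma_0$ and $m\le k<m^+$, \eqref{child} gives
\begin{equation}\label{hold}
x_k(s)\ge x_m(s)/2,\qquad1-x_k(s)\ge(1-x_m(s))/2 .
\end{equation}
A point with input $1$ at all these times is lit by $m^+$. This gives two rules.
\begin{enumerate}[(A)]
\item If $s\notin\Gamma_0$, then its children of type 1 with $\theta<x_m(s)/2$ are lit by $m^+$.
\item If $s\in\Gamma_j$, $j>m_0$, is lit by $m$, then its children of type 2 with $\theta<1/8$ are lit by $m^+$.
\end{enumerate}
For (B), let $m'\le m$ be the first time with $x_{m'}(s)\ge1/2$. Then $m'\ge j>m_0$, so $x_{m'}(s)\le3/4$, and we apply \eqref{hold} at $m'$.

A \emph{successor} of $s$ is a descendant reached by one or more steps of type 1 followed by a single step of type 2. Sets of successors are measured by the appropriate powers of $\mu$.

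{\em Claim.} Let $s\in\Gamma_j$, $j>m_0$, and $x_m(s)\ge1/2$. Then the successors of $s$ that are lit by some $n$ with $t_n\le t_m+K$ have measure at least $4$.

To prove this, let $H_k(n)$ be the integral of $x_n$ over the descendants reached from $s$ by $k$ steps of type 1, with respect to Lebesgue measure on $(0,1)^k$. In particular $H_0(n)=x_n(s)$. By \eqref{child}, $H_0(n+1)\ge(1-\alpha_n)H_0(n)$ and
\[H_k(n+1)=(1-\alpha_n)H_k(n)+\alpha_nH_{k-1}(n),\quad k\ge1 .\]
So for $n\ge m$ we have $H_k(n)\ge\frac12\P(U_n=k)$, where $U_n$ is a sum of independent Bernoulli variables with means $\alpha_m,\dots,\alpha_{n-1}$.

For $1\le i\le L$, let $m_i$ be the first $n$ with $t_n-t_m\ge16i^2$, and let $I_i=[16i(i-1),16i(i+1))$. These intervals are disjoint. By Chebyshev's inequality,
\[\P(U_{m_i}\notin I_i)\le\frac{16i^2+1}{(16i-1)^2}\le\frac12 .\]
Let $k\in I_i$, so that $k+2\le K$. Apply (A) at time $m_i$ to the descendants that define $H_k$, and then apply (B). The successors $k+2$ generations below $s$ that are lit by $m_i^{++}$ have measure at least
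\[\kappa^{k+2}\eta\,H_k(m_i)/16\ge\eta\,\P(U_{m_i}=k)/64 .\]
Summing over $k\in I_i$ and over $i$ gives at least $\eta L/128\ge4$. Also $t_{m_i^{++}}\le t_m+16L^2+3\le t_m+K$. This proves the claim.

Let $E_0=\Gamma_{m_0+1}$, and let $E_{i+1}$ be the set of successors of points of $E_i$. Each point of $E_{i+1}$ is a successor of exactly one point of $E_i$. By (A), a subset of $E_0$ of some measure $c_0>0$ is lit by $m_0^+$. Put $T=t_{m_0^+}$. By the claim and Fubini's theorem, the points $s\in E_i$ that have $x_m(s)\ge1/2$ for some $m$ with $t_m\le T+iK$ have measure at least $4^ic_0$. For each of them, \eqref{hold} gives $\sum_{k=m}^{m^+-1}\alpha_kx_k(s)\ge1/8$. Writing $Q_k=\int_{\Gamma\setminus\Gamma_0}x_k$, we conclude that
\begin{equation}\label{mass}
\textstyle\sum_{k<n}\alpha_kQ_k\ge4^ic_0/8\qquad\text{whenever }t_n\ge T+iK+1 .
\end{equation}
Counting only the inputs to children of type 1, we get
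\[Q_{k+1}\ge(1-\alpha_k+\kappa\alpha_k)Q_k\ge e^{-\alpha_k/K}Q_k .\]
So the sum in \eqref{mass} is at most $t_ne^{t_n/K}Q_n$. Since $0\le x_n\le1$ off $\Gamma_0$, we have $\nrm{x_n}^p\ge Q_n$. Taking the largest admissible $i$, we obtain for large $n$
\[\nrm{x_n}^p\ge c\,(4/e)^{t_n/K}/t_n,\]
which tends to infinity.\qed

The remaining examples all use one map. Fix $d\ge1$ and $0<\gamma<1$. Let $\Theta$ be the set of open balls $B(z,r)$ of $\R^d$, with the measure $d\mu=c_1r^{p-d-1}\,dz\,dr$. For $u\in\R^d$, let $A(u)$ be the set of balls that separate $u$ from $0$, that is, contain one of these points but not the other.

The set $A(u)\triangle A(v)$ consists of the balls that separate $u$ from $v$. For given $r$, their centres fill a volume of at most $C\min(r^d,r^{d-1}|u-v|)$. So this set has finite measure. By Euclidean invariance and scaling, we can choose $c_1$ so that $\mu(A(u)\triangle A(v))=\gamma^p|u-v|^p$.

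Let $\Gamma$ be the disjoint union of $d$ copies of $[0,1]$ and of $[0,1]\times\Theta$. Write an element of $L^p(\Gamma)$ as $(\xi,y)$, where $\xi:[0,1]\to\R^d$, and define
\begin{equation}\label{ball}
F(\xi,y)=\bigl(0,\ \Ind_{A(\xi(s))}(\theta)\bigr).
\end{equation}
Since $|u|^p\le\sum_i|u_i|^p$, this is a $\gamma$-contraction with fixed point $0$. It even satisfies $F\circ F=0$.

Identify $\R^d$ with the set of pairs $(\xi,0)$ with $\xi$ constant. If the starting point and the noise lie in $\R^d$, the iterates are $(\xi_n,y_n)$, where $\xi_n\in\R^d$ and
\begin{equation}\label{yn}
\textstyle y_n=\sum_{k<n}\alpha_k\pi_{k+1,n}\Ind_{A(\xi_k)} .
\end{equation}
We now show that $y_n$ is large when the path $\xi$ is spread out.

\begin{lemma}\label{L3}
Suppose that $1\le t_n-t_m\le2$ and $\alpha_k\le1/2$ for $k\ge m$. Let $R>0$, $q\ge1$, $0<\delta<1$ and
\[\cle(s)=\sum_{m\le i,j<n}\alpha_i\alpha_j\Ind_{\{|\xi_i-\xi_j|<2Rs\}} .\]
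Let $Y$ be the average of $s^{-q}\cle(s)$ over $[\delta,1]$ with respect to the weight $s^{p-1-q(1-p)}$. Then, with $c,C$ depending only on $p,d,\gamma$,
\[\nrm{y_n}^p\ge R^p\Bigl(c\,Y^{p-1}\int_\delta^1s^{p-1-q(1-p)}\,ds-C\Bigr).\]
\end{lemma}

{\bf Proof:} Let $\nu$ be the probability measure that gives mass $\alpha_k/(t_n-t_m)$ to $\xi_k$, $m\le k<n$. By \eqref{yn}, $y_n\ge e^{-4}\nu(B)$ at every ball $B$ that does not contain $0$. Let $\omega$ be the volume of the unit ball and let $r=Rs$. The function $t\mapsto t^{p-1}$ is decreasing and convex, so
\begin{align*}
\int\nu(B(z,r))^p\,dz&=\int\!\!\int_{B(u,r)}\nu(B(z,r))^{p-1}\,dz\,\nu(du)\\
&\ge\omega r^d\int\nu(B(u,2r))^{p-1}\nu(du)\ \ge\ \omega r^d\,\cle(s)^{p-1}.
\end{align*}
The balls that contain $0$ contribute at most $\omega r^d$ to the left side. Integrating over $\delta R\le r\le R$ gives
\[\nrm{y_n}^p\ge cR^p\int_\delta^1s^{p-1}\bigl(\cle(s)^{p-1}-1\bigr)\,ds .\]
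Now write $s^{p-1}\cle(s)^{p-1}=s^{p-1-q(1-p)}(s^{-q}\cle(s))^{p-1}$ and use Jensen's inequality once more.\qed

{\em Proof of Theorem \ref{T5}(ii)}:\\
Assouad's theorem \cite{As} says that a doubling metric space, with its metric raised to a power in $(0,1)$, has a bi-Lipschitz embedding in some $\R^d$. Since $q>1$, we can apply it to the circle $\R/4\mathbb Z$ with the power $1/q$. This gives a bounded function $\phi:\R\to\R^d$ with
\[c|t-t'|^{1/q}\le|\phi(t)-\phi(t')|\le C|t-t'|^{1/q}\qquad\text{for }|t-t'|\le2 .\]
Use the map \eqref{ball} with this $d$. Fix $1<b<1/p$ and put
\[\textstyle R(t)=(1+t)^{-b},\qquad\xi_n=R(t_n)\phi(t_n),\qquad S_n=\xi_n+\sum_{k<n}\alpha_k\xi_k .\]
Since $b>1$, the sequence $S_n$ converges. For $x_0=\xi_0$, the solution of \eqref{det} is $(\xi_n,y_n)$.

As $R'(t)/R(t)\to0$, for large $m$ and $t_i,t_j\in[t_m,t_m+2]$ we have
\[cR(t_m)|t_i-t_j|^{1/q}\le|\xi_i-\xi_j|\le CR(t_m)|t_i-t_j|^{1/q}.\]
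The upper bound holds for $|S_i-S_j|$ as well, and $\nrm{\cdot}$ is equivalent to $|\cdot|$ on $\R^d$. So \eqref{V} holds.

For large $n$, choose $m$ with $1\le t_n-t_m\le2$, and apply Lemma \ref{L3} with $R=R(t_m)$ and $\delta=\alpha_m^{1/q}$. The lower bound above gives $\cle(s)\le C(\alpha_m+s^q)$, so $Y\le C$. The integral in the lemma is $\int_\delta^1ds/s\ge c\,t_m$. Hence $\nrm{x_n}^p\ge c\,t_m^{1-bp}$ for large $n$, and this tends to infinity.\qed

\section{Proofs of Main Results}

We shall use the following known estimate. If $M$ is a square integrable $\Hb$ valued martingale, then
\begin{equation}\label{jump}
\E\,N_\epsilon(M_m,\dots,M_n)\le4\epsilon^{-2}\,\E\nrm{M_n-M_m}_H^2 .
\end{equation}
To see this, let $\tau_0=m$ and let $\tau_{l+1}$ be the first $k>\tau_l$ with $\nrm{M_k-M_{\tau_l}}_H>\epsilon/2$. If $\nrm{M_j-M_i}>\epsilon$, then $(i,j]$ contains some $\tau_l$. So $N_\epsilon\le4\epsilon^{-2}\sum_l\nrm{M_{\tau_{l+1}\wedge n}-M_{\tau_l\wedge n}}_H^2$, and \eqref{jump} follows from the orthogonality of these increments.

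For the two almost sure convergence statements, put
\[\psi_n=1+\max_{k\le n}\nrm{X_k},\qquad\chi_n=-\frac{\lambda_n(X_0,\dots,X_n)}{\psi_n},\qquad S_n=\sum_{k<n}\alpha_k\chi_kZ_{k+1}.\]
The $\chi_n$ are adapted and uniformly bounded, and \eqref{SA} takes the form \eqref{det}. By Theorem \ref{T4}, it is enough to check that \eqref{V} holds almost surely for some $q$ with $1\le q<p/(1-p)$.

{\em Proof of Theorem \ref{T1}}:\\
(i) Since $p>1/2$, we can choose $q$ with $1<q<p/(1-p)$. The martingales $S_n$ and
\[\textstyle\sum_{k<n}\alpha_k\bigl(\nrm{Z_{k+1}}_H-\E[\nrm{Z_{k+1}}_H\mid\clf_k]\bigr)\]
have bounded second moments, so both converge almost surely. The conditional expectations here are at most $\sigma$. Hence $V_1(S;m,n)\le C\sum_{k=m}^{n-1}\alpha_k\nrm{Z_{k+1}}_H$ is almost surely bounded over all pairs with $t_n-t_m\le1$. Now \eqref{V} follows from the convergence of $S_n$ and
\[V_q(S;m,n)^q\le V_1(S;m,n)\sup_{i,j\ge m}\nrm{S_j-S_i}^{q-1}.\]

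(ii) Apply Theorem \ref{T5}(i). Under \eqref{RM}, the series $\sum_n\alpha_ng_{n+1}$ converges almost surely.\qed

{\em Proof of Theorem \ref{T2}}:\\
(i) Since $p>2/3$, we can choose $q$ with $2<q<p/(1-p)$. Split $S=S'+S''$ according to $Z=Z'+Z''$. By the triangle inequality in $\B_1$,
\[\textstyle V_q(S';0,\infty)\le C\sum_k\alpha_k\nrm{Z'_{k+1}}_1<\infty\quad\text{a.s.}\]
The martingale $S''$ has bounded second moments, so $\Delta=\sup_{i,j}\nrm{S_j''-S_i''}$ is finite almost surely. Grouping increments by size, we get
\[V_q(S'';0,\infty)^q\le\Delta^qN_1(S'')+\sum_{l\ge1}2^{(1-l)q}N_{2^{-l}}(S'').\]
This is finite almost surely, by \eqref{jump} and $q>2$. Thus $V_q(S;0,\infty)<\infty$. By superadditivity $V_q(S;m,\infty)\to0$, which gives \eqref{V}.

(ii) Use the map \eqref{ball} with $d=3$, and let $g_n$ be i.i.d.\ standard Gaussian vectors in $\R^3$. We first consider any decreasing step size sequence and noise $Z_{k+1}=\sigma_kg_{k+1}$ with $\sigma_k>0$. For large $n$, choose $m$ with $1\le t_n-t_m\le2$, and let $R^2=\min_{m\le k<n}\alpha_k\sigma_k^2$.

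For $m\le i<j\le n$, the law of $\xi_j$ given $\xi_i$ is Gaussian with covariance $vI$, where
\begin{equation}\label{cov}
\textstyle v=\sum_{k=i}^{j-1}\pi_{k+1,j}^2\,\alpha_k^2\sigma_k^2\ge e^{-8}R^2(t_j-t_i).
\end{equation}
Bounding its density gives $\P(|\xi_j-\xi_i|<2Rs)\le\min\{1,Cs^3(t_j-t_i)^{-3/2}\}$. Since $\alpha_j\le t_j-t_{j-1}$, the function $\cle$ of Lemma \ref{L3} satisfies
\[\E\,\cle(s)\le2\alpha_m+4\int_0^\infty\min\{1,Cs^3t^{-3/2}\}\,dt\le C(\alpha_m+s^2).\]
Lemma \ref{L3}, with $q=2$ and $\delta=\sqrt{\alpha_m}$, now gives positive random variables $Y_n$ such that
\begin{equation}\label{low}
\nrm{y_n}^p\ge R^p\Bigl(c\,Y_n^{p-1}\int_{\sqrt{\alpha_m}}^1s^{3p-3}\,ds-C\Bigr),\qquad\E Y_n\le C .
\end{equation}

For the step sizes and variances in the theorem, $t_n=\log\log n+O(1)$. Hence $R^2$ is of order $e^{-t_n}$. As $p\le2/3$, the integral in \eqref{low} is at least $\frac12\log(1/\alpha_m)\ge c\,e^{t_n}$. Thus
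\[\nrm{y_n}^p\ge c\,e^{(1-p/2)t_n}\,Y_n^{p-1}-C .\]
Let $n(i)$ be the first $n$ with $t_n\ge i$. By Markov's inequality and the Borel-Cantelli lemma, almost surely $Y_{n(i)}\le i^2$ for all large $i$. So $\nrm{y_{n(i)}}\to\infty$. By \eqref{yn}, $y_n\ge e^{-4}y_{n(i)}\ge0$ pointwise for $n(i)\le n\le n(i+1)$. Therefore $\nrm{X_n}\ge\nrm{y_n}\to\infty$ almost surely.\qed

{\em Proof of Theorem \ref{T3}}:\\
(i) Take $x^*=0$ and use \eqref{block} with $w_n=-\sum_{k<n}\alpha_kZ_{k+1}$. Consider the block $[n_i,n_{i+1}]$ for large $i$, and put $\alpha=\alpha_{n_i}$. On this block $\E V_1(w)\le C$ and $\E\nrm{w_{n_{i+1}}-w_{n_i}}_H^2\le C\alpha$. By \eqref{jump},
\[\E N_\epsilon(w)\le C\min\{\epsilon^{-1},\ \alpha\epsilon^{-2}\}.\]
By Jensen's inequality, $\E N_\epsilon^{1-p}\le(\E N_\epsilon)^{1-p}$. Since $N_\epsilon$ is an integer, also $\E N_\epsilon^{1-p}\le\E N_\epsilon$. Hence
\[\E J_i\le C\Bigl(\int_0^\alpha\epsilon^{2p-2}d\epsilon+\alpha^{1-p}\int_\alpha^{\sqrt\alpha}\epsilon^{3p-3}d\epsilon+\alpha\int_{\sqrt\alpha}^\infty\epsilon^{p-3}d\epsilon\Bigr)\le C\rho_p(\alpha)^p .\]
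Each $\E a_i$ is finite, by induction in \eqref{SA}. Since $\beta<1$, we have $\alpha_{n_{i+1}}/\alpha_{n_i}\to1$. The first inequality in \eqref{block} therefore gives $\E a_i=O(\rho_p(\alpha_{n_i})^p)$, and the second extends this bound to all $n$.

(ii) Use the example in the proof of Theorem \ref{T2}(ii), with $\sigma_k=1$ and $x_0=0$. Now $R^2$ and $\alpha_m$ are both of order $\alpha_n$. If $p>2/3$, then \eqref{cov} gives $\E\nrm{X_n}^p\ge\E|\xi_n|^p\ge c\,\alpha_n^{p/2}$.

If $p\le2/3$, take expectations in \eqref{low}, noting that $\E Y_n^{p-1}\ge(\E Y_n)^{p-1}\ge c$. The integral in \eqref{low} tends to infinity. It is of order $\log(1/\alpha_n)$ for $p=2/3$ and of order $\alpha_n^{(3p-2)/2}$ for $p<2/3$. Multiplying by $\alpha_n^{p/2}$, we get $\E\nrm{X_n}^p\ge c\,\rho_p(\alpha_n)^p$ for large $n$ in both cases.\qed

\begin{thebibliography}{99}
\bibitem{AAW} F. Albiac, J. L. Ansorena and P. Wald, Differentiability of Lipschitz curves in $p$-Banach spaces, arXiv:2609.26992.
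\bibitem{As} P. Assouad, Plongements lipschitziens dans $\R^n$, {\em Bull. Soc. Math. France} 111 (1983), 429--448.
\bibitem{Be} V. Berinde, Existence and approximation of fixed points of enriched contractions in quasi-Banach spaces, arXiv:2404.05754.
\bibitem{Du} R. M. Dudley, The sizes of compact subsets of Hilbert space and continuity of Gaussian processes, {\em J. Funct. Anal.} 1 (1967), 290--330.
\bibitem{KR} R. L. Karandikar and B. V. Rao, Stochastic approximation in infinite dimensions, arXiv:2402.17258.
\bibitem{KRV} R. L. Karandikar, B. V. Rao and M. Vidyasagar, Revisiting stochastic approximation and stochastic gradient descent, arXiv:2505.11343.
\bibitem{Le} D. L\'epingle, La variation d'ordre $p$ des semi-martingales, {\em Z. Wahrsch. Verw. Gebiete} 36 (1976), 295--316.
\bibitem{MO} S. Mazur and W. Orlicz, Sur les espaces m\'etriques lin\'eaires I, {\em Studia Math.} 10 (1948), 184--208.
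\bibitem{Mou} W. Mou, K. Khamaru, M. J. Wainwright, P. L. Bartlett and M. I. Jordan, Optimal variance-reduced stochastic approximation in Banach spaces, arXiv:2201.08518.
\bibitem{Ng} H. H. Nguyen, Q. Nguyen, A. D. Nguyen and S. T. Maguluri, Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size, arXiv:2602.10580.
\bibitem{PX} G. Pisier and Q. Xu, The strong $p$-variation of martingales and orthogonal series, {\em Probab. Theory Related Fields} 77 (1988), 497--514.
\bibitem{RM} H. Robbins and S. Monro, A stochastic approximation method, {\em Ann. Math. Statist.} 22 (1951), 400--407.
\bibitem{Ta} S. Takenaka, Integral-geometric construction of self-similar stable processes, {\em Nagoya Math. J.} 123 (1991), 1--12.
\bibitem{TW} P. Turpin and L. Waelbroeck, Int\'egration et fonctions holomorphes dans les espaces localement pseudo-convexes, {\em C. R. Acad. Sci. Paris S\'er. A} 267 (1968), 160--162.
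\bibitem{WCK} I.-J. Wang, E. K. P. Chong and S. R. Kulkarni, Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms, {\em Adv. Appl. Probab.} 28 (1996), 784--801.
\bibitem{Xia} Q. Xia, Optimal paths related to transport problems, {\em Commun. Contemp. Math.} 5 (2003), 251--279.
\end{thebibliography}
\end{document}
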